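# THE NUMBER OF COMPONENTS OF ROBUST EFFICIENT SETS FOR CONVEX QUADRATIC MULTIOBJECTIVE PROBLEMS WITH FINITE UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many connected components the weakly robust efficient set of an uncertain multiobjective problem can have under the upper set order. The problems have $n$ variables, $p$ scenarios and a fixed number $m\ge2$ of componentwise ordered objectives, each a quadratic with identity Hessian. For $p\ge36n$, the largest number of components is $(\Theta(p^2/n))^{n(n+1)}$, whereas for the set of local solutions it is $(\Theta(p^2/n))^{n}$. With $n$ unrestricted, the first maximum is $2^{\Theta(p^2\log p)}$. For fixed $n$, the order $p^{2n(n+1)}$ remains exact for cone-convex polynomials with a fixed degree bound $d\ge2$ and a fixed semialgebraic ordering cone. In our examples, the counted components lie in one cube, at every point of which the Newton method of Ghosh, Kishor and Zhao stops with its regularity condition satisfied. It follows that a global version of their reduction to strongly convex vector optimization problems needs $2^{\Omega(p^2\log p)}$ such problems in the worst case, while partition sets supply fewer than $2^p$.

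**Keywords.** Connected components; Newton's method; Partition set; Robust efficiency; Uncertain optimization; Upper set order relation.

## 1. INTRODUCTION

In an uncertain multiobjective optimization problem (UMOP), a decision produces one objective vector for each scenario. The set-based min-max approach compares decisions through these sets of vectors. The number of connected components of the resulting solution set matters for three tasks:

(i) *Scalarization*: a continuous, connected family of solutions stays in one component.

(ii) *Reformulation*: a description by problems with connected solution sets needs at least one problem per component.

(iii) *Discrete approximation*: a sample that represents every component needs at least one point in each.

Kuroiwa and Lee [1] studied the objective-wise robust counterpart of a UMOP, and Ehrgott, Ide and Schöbel [2] introduced the set-based concept. Bokrantz and Fredriksson [3] related it to scalarizing functions, and Eichfelder and Quintana [4] derived epigraphical reformulations. Kumar et al. [5] gave a Newton method for the objective-wise counterpart. Ghosh, Kishor and Zhao [6] remarked that this counterpart yields only a small part of the robust solutions. To reach the others, they used the partition sets of Bouza, Quintana and Tammer [7] to form a family of vector optimization problems (VOPs), and applied a Newton method to that family. They left the approximation of the complete solution set for future work.

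Connectedness of efficient sets under convexity assumptions is classical in vector optimization [8]. In set optimization, Jiménez [9] proved it under a quasiconvexity assumption on the set-valued map. Linear fractional problems with many components appear in [10], and finiteness results for polynomial data in [11]. We know of no published sharp bound in terms of the number of scenarios.

This paper gives such bounds, and with them a limit on how far the approach of [6] can be taken. Consider $m\ge2$ componentwise ordered quadratic objectives with identity Hessians, and let $p\ge36n$. Let $N_{\mathcal W}$ and $N_{\mathcal L}$ be the largest numbers of components of the sets of global and local weakly robust efficient points. We prove that
$$\Big(\frac{p^2}{1000n}\Big)^{n(n+1)}\le N_{\mathcal W}\le\Big(\frac{36mp^2}{n}\Big)^{n(n+1)},\qquad \Big(\frac{p^2}{10n}\Big)^{n}\le N_{\mathcal L}\le\Big(\frac{22mp^2}{n}\Big)^{n}.\tag{1.1}$$
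We also show that all strictly order-preserving convex scalarizations, including the weighted sums of the objective-wise counterpart, reach one and the same component.

The upper bounds rest on the sign condition estimate of Basu, Pollack and Roy [12]. The exponent $n(n+1)$ is the one in Basu's general bound for projections [13, Theorem 2.4]. Our main contribution is that it is attained with two strongly convex objectives, uniformly in $n$ and $p$. The construction uses the classical identification of the planar order with interval inclusion [14]. It also borrows the idea of combs from lower bounds for Minkowski sums of polygons [15, Chapter 13].

The paper is organized as follows. Section 2 fixes the terminology. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 gives consequences and an illustration, and Section 6 concludes.

## 2. PRELIMINARIES

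We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $b_0(Z)$ for the number of connected components of $Z$. Let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone, and fix $e\in\operatorname{int}C$. For $a,b\in\mathbb R^m$, we write $a\preceq b$ if $b-a\in C$ and $a\prec b$ if $b-a\in\operatorname{int}C$.

A UMOP is given by $\Omega=\{\zeta_1,\dots,\zeta_p\}$ and $F=(f_1,\dots,f_m)^\top:\mathbb R^n\times\Omega\to\mathbb R^m$. Put $F_\Omega(x)=\{F(x,\zeta):\zeta\in\Omega\}$. For $x,y\in\mathbb R^n$, define
$$y\preceq^u x\iff F_\Omega(y)\subseteq F_\Omega(x)-C,\qquad y\prec^u x\iff F_\Omega(y)\subseteq F_\Omega(x)-\operatorname{int}C.$$
An *assignment* is a map $\sigma:[p]\to[p]$. Thus $y\prec^u x$ if and only if some assignment satisfies $F(y,\zeta_i)\prec F(x,\zeta_{\sigma(i)})$ for all $i$, and similarly for $\preceq^u$.

**Definition 2.1.** [2, 6] A point $x\in\mathbb R^n$ is

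(i) *robust efficient* if no $y\ne x$ satisfies $y\preceq^u x$;

(ii) *weakly robust efficient* if no $y$ satisfies $y\prec^u x$;

(iii) *locally weakly robust efficient* if no $y$ in some neighborhood of $x$ satisfies $y\prec^u x$.

We denote these three sets of points by $\mathcal E\subseteq\mathcal W\subseteq\mathcal L$.

**Definition 2.2.** The class $\mathcal Q(n,m,p)$ consists of the UMOPs with $C=\mathbb R^m_+$, $e=(1,\dots,1)^\top$ and
$$f_l(x,\zeta_i)=\tfrac12\|x-c_{il}\|^2+b_{il},\qquad c_{il}\in\mathbb R^n,\quad b_{il}\in\mathbb R.$$
The maxima of $b_0(\mathcal W)$ and $b_0(\mathcal L)$ over this class are $N_{\mathcal W}(n,m,p)$ and $N_{\mathcal L}(n,m,p)$.

The location problem in [6, Example 5.8] is of this type.

### 2.1. Partition sets and sign conditions

We use the following notions from [6, 7], but none of the theorems of those papers. An element of $F_\Omega(x)$ is *maximal* if no other element lies above it for $\preceq$, and *weakly maximal* if none does for $\prec$. The *partition set* $\mathscr P_x$ consists of the tuples $\alpha$ that select, for each maximal element, one scenario attaining it. The VOP associated with $\alpha$ minimizes all the maps $F(\cdot,\zeta_{\alpha_j})$ simultaneously.

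A point $x$ is *regular* if every weakly maximal element of $F_\Omega(x)$ is maximal and the number of maximal elements is constant near $x$. With $\psi_e(z)=\min\{t:te\in z+C\}$, the Newton direction of [6, Algorithm 1] is obtained from
$$\min_{(\alpha,v)\in\mathscr P_x\times\mathbb R^n}\ \max_j\ \psi_e\Big(\nabla F(x,\zeta_{\alpha_j})^\top v+\tfrac12v^\top\nabla^2F(x,\zeta_{\alpha_j})v\Big).\tag{2.1}$$
The algorithm stops when this direction is zero.

A finite family of polynomials partitions $\mathbb R^n$ into *sign classes*, according to which members are positive, zero or negative.

**Proposition 2.1.** [12] *The sign classes of $s$ polynomials of degree at most $d\ge1$ on $\mathbb R^n$ have altogether at most $d(2d-1)^{n-1}\sum_{j=0}^n4^j\binom sj$ connected components.*

We use the standard estimate $\sum_{j\le n}\binom sj\le(2.75s/n)^n$ for $s\ge n$. It shows that, for a family of at most $s$ polynomials with $s\ge n$, the total in Proposition 2.1 is at most
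$$(22ds/n)^n.\tag{2.2}$$
This also bounds $b_0$ of every union of sign classes.

## 3. UPPER BOUNDS FOR UMOPS

We first describe the local solutions. No regularity is assumed.

**Lemma 3.1.** *Consider a problem in $\mathcal Q(n,m,p)$. If $\Gamma$ is a sign class of the $mp^2$ affine functions $f_l(\cdot,\zeta_i)-f_l(\cdot,\zeta_j)$, then $\mathcal L\cap\Gamma$ is convex.*

*Proof.* Call an assignment $\sigma$ admissible if $f_l(x,\zeta_i)\le f_l(x,\zeta_{\sigma(i)})$ for all $i,l$. Let $V_\sigma$ be the set of centers $c_{il}$ for which equality holds. Neither notion depends on the choice of $x\in\Gamma$.

There are finitely many assignments. Hence $x\in\Gamma$ lies outside $\mathcal L$ if and only if, for some $\sigma$, the system
$$f_l(y,\zeta_i)<f_l(x,\zeta_{\sigma(i)}),\qquad i\in[p],\ l\in[m],$$
has solutions $y$ arbitrarily close to $x$. By continuity, such a $\sigma$ is admissible.

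For admissible $\sigma$ and $y$ near $x$, the system reduces to $\|y-c\|<\|x-c\|$ for all $c\in V_\sigma$. This has solutions arbitrarily close to $x$ exactly when some $v$ satisfies $v^\top(c-x)>0$ for all $c\in V_\sigma$, that is, when $x\notin\operatorname{conv}V_\sigma$. Therefore
$$\mathcal L\cap\Gamma=\Gamma\cap\bigcap_{\sigma\text{ admissible}}\operatorname{conv}V_\sigma,$$
which is convex. □

**Theorem 3.1.** *If $n<mp^2$, every problem in $\mathcal Q(n,m,p)$ satisfies*
$$b_0(\mathcal L)\le(22mp^2/n)^n\qquad\text{and}\qquad b_0(\mathcal W)\le(36mp^2/n)^{n(n+1)}.$$

*Proof.* The first bound follows from Lemma 3.1 and (2.2).

For the second, put $s=mp^2$. For each of the $s$ triples $\tau=(i,j,l)$, write
$$g_\tau(x,y)=f_l(y,\zeta_i)-f_l(x,\zeta_j)=\tfrac12\|y\|^2-c_\tau^\top y+\beta_\tau(x)-\tfrac12\|x\|^2,$$
where $c_\tau=c_{il}$ and $\beta_\tau$ is affine. Let $\mathcal T_\sigma=\{(i,\sigma(i),l):i\in[p],\,l\in[m]\}$ and
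$$\gamma_\sigma(x)=\min_y\max_{\tau\in\mathcal T_\sigma}g_\tau(x,y).$$
Then $x\in\mathcal W$ if and only if $\gamma_\sigma(x)\ge0$ for every $\sigma$. For real weights with $\sum\lambda_\tau=1$, put
$$H(x,\lambda)=\min_y\sum\lambda_\tau g_\tau(x,y)=\sum\lambda_\tau\beta_\tau(x)-\tfrac12\Big\|\sum\lambda_\tau c_\tau\Big\|^2-\tfrac12\|x\|^2.$$
If $\lambda$ is nonnegative and supported in $\mathcal T_\sigma$, then $H(x,\lambda)\le\gamma_\sigma(x)$.

Call a nonempty set $T$ of triples independent if the family $(c_\tau)_{\tau\in T}$ is affinely independent. In that case $|T|\le n+1$. Moreover, $H(x,\cdot)$ is a strictly concave quadratic on $\{\lambda\in\mathbb R^T:\sum\lambda_\tau=1\}$, and its quadratic part does not depend on $x$. Its maximizer $\lambda^T(x)$ is therefore affine in $x$, and $H_T(x)=H(x,\lambda^T(x))$ has degree at most two. We claim that
$$\gamma_\sigma(x)\ge0\iff\text{some independent }T\subseteq\mathcal T_\sigma\text{ has }\lambda^T(x)\in\mathbb R^T_+\text{ and }H_T(x)\ge0.\tag{3.1}$$

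The implication from right to left follows from $H\le\gamma_\sigma$. Conversely, let $y^*$ attain $\gamma_\sigma(x)$. By the optimality condition and Carathéodory's theorem, $y^*=\sum_{\tau\in T}\lambda_\tau c_\tau$ with positive weights summing to one, where $T$ is an independent set of triples active at $y^*$. Then $y^*$ minimizes $\sum\lambda_\tau g_\tau(x,\cdot)$, so $H(x,\lambda)=\gamma_\sigma(x)$. Thus $\lambda$ maximizes $H(x,\cdot)$ over the simplex in $\mathbb R^T$ and lies in its relative interior. By concavity, $\lambda=\lambda^T(x)$, which proves (3.1).

Consequently, $\mathcal W$ is a union of sign classes of the functions $H_T$ and $\lambda^T_\tau$. Their number is at most
$$(n+2)\sum_{t\le n+1}\binom st\le3n(3s/n)^{n+1}.$$
By (2.2) with $d=2$, we get $b_0(\mathcal W)\le132^n(3s/n)^{n(n+1)}\le(36s/n)^{n(n+1)}$. □

In fixed dimension, the same exponent holds for a much larger class.

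**Theorem 3.2.** *Fix $n$, $d$ and a semialgebraic ordering cone $C$. If all $F(\cdot,\zeta_i)$ are $C$-convex polynomial maps of degree at most $d$, then $b_0(\mathcal W)$ and $b_0(\mathcal E)$ are $O(p^{2n(n+1)})$.*

*Proof.* The sets $Y_{ij}(x)=\{y:F(y,\zeta_i)\prec F(x,\zeta_j)\}$ are convex, and $x\notin\mathcal W$ if and only if $\bigcap_iY_{i\sigma(i)}(x)\ne\emptyset$ for some $\sigma$. By Helly's theorem, this is determined by which $(n+1)$-tuples of these sets have a common point. There are $p^{2(n+1)}$ tuples, with repetitions allowed.

Apply the Tarski–Seidenberg theorem to one tuple, treating the coefficients of the maps involved as additional free variables. The existence of a common point is then decided by the signs of polynomials in $x$ whose number and degrees are bounded in terms of $n,d,C$. So $\mathcal W$ is a union of sign classes of $O(p^{2(n+1)})$ polynomials of bounded degree, and (2.2) applies.

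For $\mathcal E$, replace $\prec$ by $\preceq$ and repeat the argument inside each of the $2n$ half-spaces $\{y:\pm(y_k-x_k)>0\}$, whose union is $\mathbb R^n\setminus\{x\}$. □

## 4. THE CONSTRUCTION AND ITS ANALYSIS

We begin with two objectives and represent each scenario by an interval. A *moving interval* is a map $I(x)=[\ell(x)+a,\ell(x)+b]$, where $\ell$ is linear and $a\le b$. It is *fixed* if $\ell=0$, and it is a *point* if $a=b$. A *system* is a finite family of moving intervals, divided into groups called *channels*.

We say that $y$ *fits into $x$ with slack* $\delta\ge0$ if, for every $I$, some $J$ in the same channel satisfies
$$I(y)\subseteq J(x)+[-\delta,\delta].$$
When $\delta=0$, we say that $y$ *fits into* $x$.

Let $r>\sqrt n$ and $B=\{x:\|x\|\le r\}$. Shifting a whole channel by a constant does not affect fitting. We shift the channels so that $\operatorname{dist}(I(y),J(x))>1$ whenever $x,y\in B$ and $I,J$ belong to different channels. These shifts are suppressed when we describe an individual channel. For $0<\mu\le r^{-2}$, define one scenario for each interval by
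$$F(x,\zeta_I)=\tfrac12\|x\|^2\begin{pmatrix}1\\1\end{pmatrix}+\frac1\mu\begin{pmatrix}\max I(x)\\-\min I(x)\end{pmatrix}.\tag{4.1}$$
A system of $p$ intervals thus gives a problem in $\mathcal Q(n,2,p)$.

**Lemma 4.1.** *Let $x\in B$, $y\in\mathbb R^n$ and $\delta=\frac\mu2(\|x\|^2-\|y\|^2)$.*

(i) *If $\|y\|<\|x\|$ and $y$ fits into $x$, then $y\prec^u x$.*

(ii) *If $y\preceq^u x$, then $y\in B$, $0\le\delta\le\min\{\frac12,\mu r\|x-y\|\}$, and $y$ fits into $x$ with slack $\delta$.*

(iii) *If $y\preceq^u x$ and $|y_k-x_k|\le\delta$ for all $k\in[n]$, then $y=x$.*

*Proof.* The relation $F(y,\zeta_I)\preceq F(x,\zeta_J)$ means
$$\max I(y)\le\max J(x)+\delta\qquad\text{and}\qquad\min I(y)\ge\min J(x)-\delta.\tag{4.2}$$
The relation $\prec$ means that both inequalities are strict. This gives (i).

In (ii), applying (4.2) to a longest interval $I$ gives $\delta\ge0$. Hence $\|y\|\le\|x\|\le r$, and the upper bounds on $\delta$ follow. Since $\delta\le\frac12$, (4.2) can hold only within a channel.

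In (iii), we have $\|x-y\|\le\sqrt n\,\mu r\|x-y\|$ with $\sqrt n\,\mu r<1$. □

**Construction 1.** Let $n\ge1$ and $q\ge2$ be integers, and let $0<\varepsilon<1$. Put
$$P=8nq,\quad Q=qP,\quad M=q^2Q^{n-1}-1,\quad R=20nq,\quad h=\frac1{qM},\quad\theta=(1-\varepsilon)\frac h2,$$
$$\Lambda(x)=\frac qM\sum_{k=1}^nQ^{k-1}Px_k,\qquad w_k(x)=x_k-R+(8k-6)q.$$
The system has the following channels.

- **Channel $S_k$**, $k\in[n]$: the point $x_k$ and the fixed interval $[0,q-1/P]$.
- **Channel $S_0$**: the point $x_1+\dots+x_n$ and the fixed interval $[0,nq]$.
- **Channel $G$**: the fixed intervals $[-q,0]$ and $[1,2R]$, the fixed points $t/P$ for $t\in[P-1]$, and the points $x_k-j$ for $k\in[n]$ and $j=0,\dots,q-1$.
- **Channel $D$**: the fixed interval $[-2R,-2q]$, the *train* of points $\Lambda(x)+j$ for $j=0,\dots,4q$, and $n$ *combs*. With $w=w_k(x)$, the $k$-th comb consists of
$$[w-3q,\,w+\theta],\qquad\Big[w+\frac tq-\theta,\,w+\frac tq+\theta\Big]\ \ (t\in[q-1]),\qquad[w+1-\theta,\,w+3q].$$

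This makes $p_0=10nq+3n+4q+5\le18nq$ intervals. To obtain exactly $p\ge p_0$ intervals, add fixed points of $(1,2R)$ to $G$.

Define
$$X=[R,R+q]^n,\qquad Y=\Big\{0,\frac1P,\dots,\frac{Q-1}P\Big\}^n,\qquad X_0=\Big\{x\in X:\min_k\operatorname{dist}(x_k,h\mathbb Z)\le\theta\Big\}.$$
The channels $S_0,\dots,S_n,G$ confine every competitor of a point of $X$ to the grid $Y$. Through $D$, suitable grid points then dominate parallel slabs in $X$, and these slabs together form $X_0$.

**Lemma 4.2.** *Let $x\in X$.*

(i) *If some $y\ne x$ fits into $x$, then $x\in X_0$.*

(ii) *If $x\in X_0$, then some $y\in Y$ fits into $x$.*

*Proof.* Note that $M\ge3$, $\gcd(q,M)=1$ and $Q^n=8n(M+1)$. Expansion in base $Q$ gives
$$\Lambda(Y)=\{qN/M:N=0,\dots,Q^n-1\}\subseteq[0,11nq]\cap h\mathbb Z.\tag{4.3}$$

We first locate the intervals of $D$. At $x\in X$, we have
$$w_k(x)\in[(8k-6)q,(8k-5)q],\tag{4.4}$$
so the $k$-th comb lies in $[(8k-9)q,(8k-2)q]$. Different combs are thus at distance at least $q\ge2$. The train at $x$ lies to the right of $R$, because $\Lambda(x)\ge Q^nR/M$.

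At $y\in Y$, all combs lie in $[-R-q,-R+8nq]\subseteq[-2R,-2q]$, and the train lies in $[0,15nq]$. Hence, for $y\in Y$, the fitting condition in $D$ holds if and only if the train at $y$ is covered by the combs at $x$.

(i) By $S_k$, either $y_k\in[0,q-1/P]$ or $y_k=x_k$. Since $y\ne x$, the first case occurs at least once, so $\sum y_k<\sum x_k$. Then $S_0$ gives $\sum y_k\le nq<R$, and the second case never occurs.

In $G$, the point $y_k-\lfloor y_k\rfloor\in[0,1)$ must be covered at $x$. All the points $x_{k'}-j$ lie in $(1,2R)$, so $Py_k$ is an integer. Therefore $y\in Y$.

Consecutive points of the train are at distance one, so the whole train at $y$ lies in a single comb at $x$, say the $k$-th. Put $w=w_k(x)$. The train has length $4q$ and lies in $[w-3q,w+3q]$. It therefore starts at or before $w-q$ and ends at or after $w+q$, and one of its points lies in $[w,w+1]$. That point is within $\theta$ of $w+t/q$ for some integer $t$. The train points, the number $t/q$ and the integer $w-x_k$ all belong to $h\mathbb Z$. Thus $\operatorname{dist}(x_k,h\mathbb Z)\le\theta$.

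(ii) Let $|x_k-ah|\le\theta$ with $a\in\mathbb Z$. Since $\gcd(q,M)=1$, there is an integer $N$ with
$$(8k-8)M\le N<(8k-7)M\qquad\text{and}\qquad q^2N\equiv a\pmod M.$$
As $N<Q^n$, (4.3) provides $y\in Y$ with $\Lambda(y)=qN/M\in[(8k-8)q,(8k-7)q]$.

Put $w=w_k(x)$. By (4.4), $\Lambda(y)-w\in[-3q,-q]$, so the train at $y$ lies in $[w-3q,w+3q]$. Moreover,
$$\Lambda(y)-ah=(q^2N-a)h\in q^{-1}\mathbb Z.$$
Every train point is therefore within $\theta$ of $w+q^{-1}\mathbb Z$, and so belongs to the $k$-th comb. This settles $D$. In the other channels, every interval at $y$ is contained in a fixed interval or equals a fixed point. □

**Proposition 4.1.** *For Construction 1 and all sufficiently small $\mu>0$, problem (4.1) has the following properties.*

(i) *$X\subseteq\mathcal L$ and $X_0\cap\mathcal W=\emptyset$.*

(ii) *The set $X_1=\{x\in X:\min_k\operatorname{dist}(x_k,h\mathbb Z)\ge(1-\varepsilon/2)h/2\}$ is contained in $\mathcal E$.*

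(iii) *Every $x\in X$ is regular, and the Newton direction at $x$ is zero. Up to enumeration, $\mathscr P_x$ is the same singleton for all $x\in X$.*

*Proof.* Take $r=2\sqrt nR$.

(i) Suppose that $x\in X$, $y\preceq^u x$ and $\|y-x\|\le1$. Then $y_k>q+1$. By Lemma 4.1(ii), the point $y_k$ of $S_k$ must be within $\delta$ of $x_k$. Lemma 4.1(iii) now gives
$$x\in X,\quad y\preceq^u x,\quad\|y-x\|\le1\quad\Longrightarrow\quad y=x.\tag{4.5}$$
Since $x\prec^u x$ is impossible for finite $\Omega$, we get $X\subseteq\mathcal L$. Points of $Y$ have smaller norm than points of $X$, so Lemmas 4.2(ii) and 4.1(i) give $X_0\cap\mathcal W=\emptyset$.

(ii) Suppose not. Then there are $\mu_\nu\to0$, $x^\nu\in X_1$ and $y^\nu\ne x^\nu$ with $y^\nu\preceq^u x^\nu$ for the parameter $\mu_\nu$. By Lemma 4.1(ii), $y^\nu$ lies in $B$ and fits into $x^\nu$ with slack tending to zero. Pass to a subsequence on which $x^\nu\to x\in X_1$, $y^\nu\to y$, and the choice of $J$ for each $I$ is constant. Then $y$ fits into $x$, and $\|y-x\|\ge1$ by (4.5). Lemma 4.2(i) gives $x\in X_0$, which contradicts $X_0\cap X_1=\emptyset$.

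(iii) By (4.2) with $y=x$, scenarios at $x$ are ordered by inclusion of their intervals, and strictly ordered by inclusion in the interior. For $x\in X$, the points $x_k-j$ of $G$ and the added fixed points lie in the interior of $[1,2R]$. They are therefore not weakly maximal.

All remaining intervals are pairwise disjoint, by the locations found in Lemma 4.2 and the inequality $2\theta<1/q$. They give distinct maximal elements. These facts persist near $x$, which proves regularity and the claim about $\mathscr P_x$.

In particular, the points $x_k$ of the channels $S_k$ are maximal. For $v\ne0$, the objective of (2.1) is therefore at least
$$x^\top v+\mu^{-1}\max_k|v_k|\ge(\mu^{-1}-\sqrt n\,r)\max_k|v_k|>0.\tag{4.6}$$
It vanishes at $v=0$, which is thus the unique minimizer. □

We can now state the main lower bound.

**Theorem 4.1.** *Let $m\ge2$, let $C\subset\mathbb R^m$ be any closed, convex, pointed and solid cone, and let $e\in\operatorname{int}C$. Let $p\ge36n$ and $0<\varepsilon<1$. There are a UMOP of the form*
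$$F(x,\zeta_i)=\tfrac12\|x\|^2e+A_ix+b_i,\qquad i\in[p],$$
*and a cube $X\subset\mathbb R^n$ with the following properties.*

(i) *Every set $Z$ with $\mathcal E\subseteq Z\subseteq\mathcal W$ has at least $\big(p^2/(1000n)\big)^{n(n+1)}$ components that lie in $X$ and have nonempty interior.*

(ii) *Every point of $X$ is regular and locally weakly robust efficient, and Algorithm 1 of [6] stops there. The partition sets on $X$ generate a single VOP.*

(iii) *$\operatorname{vol}(\mathcal W\cap X)\le\varepsilon\operatorname{vol}(X)$.*

*Proof.* First let $C=\mathbb R^2_+$ and $e=(1,1)^\top$. Take $q=\lfloor p/(18n)\rfloor$, so that $q\ge2$, $q\ge p/(27n)$ and $p\ge p_0$. Proposition 4.1 gives (ii). It also gives (iii), since $X\setminus X_0$ has relative volume $\varepsilon^n$.

The lattice $h\mathbb Z^n$ divides $X$ into $(q^2M)^n$ cubes. The boundary of each lies in $X_0$ and hence misses $Z$. The interior of each contains a smaller cube lying in $X_1\subseteq Z$. So each of these cubes contains a component of $Z$ with nonempty interior. Since $Q=8nq^2\ge p^2/(92n)$ and $n^2\le10^{n-1}$,
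$$q^2M\ge\tfrac34q^4Q^{n-1}\ge\frac{Q^{n+1}}{100n^2}\ge\Big(\frac Q{10}\Big)^{n+1}\ge\Big(\frac{p^2}{1000n}\Big)^{n+1}.$$
This proves (i).

For general $C$, choose a two-dimensional subspace $\Pi$ containing $e$. The cone $C\cap\Pi$ has two independent generators $a_1,a_2$, and its relative interior is $\Pi\cap\operatorname{int}C$. Scale the generators so that $a_1+a_2=e$. The map $\iota(z)=z_1a_1+z_2a_2$ preserves and reflects both $\preceq$ and $\prec$, and $\psi_e(\iota(z))=\max\{z_1,z_2\}$. Hence $\iota\circ F$ has the required form and all three properties. □

A single channel suffices for the local solutions.

**Theorem 4.2.** *If $m\ge2$ and $p\ge36n$, then $N_{\mathcal L}(n,m,p)\ge(p^2/(10n))^n$.*

*Proof.* By the embedding $\iota$, we may take $m=2$. Put $q=\lfloor(p-1)/(2n)\rfloor\ge p/(3n)$, $P=nq$, $\theta=1/(4P)$ and $r=2\sqrt nq$. Use the points $x_k-j$ for $k\in[n]$ and $j=0,\dots,q-1$, together with the fixed intervals
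$$[-2q,\theta],\qquad[t/P-\theta,\,t/P+\theta]\ \ (t\in[P-1]),\qquad[1-\theta,2q].$$
These are $2nq+1\le p$ intervals. Add fixed points of $(1,2q)$ to reach $p$, and define $F$ by (4.1).

The lattice $P^{-1}\mathbb Z^n$ divides $[1/P,q]^n$ into $(nq^2-1)^n\ge(p^2/(10n))^n$ cubes. If $x$ is on the boundary of one of them, then some $x_k$ is a positive multiple of $1/P$. For this $k$, all the points $x_k-j$ lie in the interiors of fixed intervals. Decreasing $x_k$ slightly produces a point of smaller norm that fits into $x$. By Lemma 4.1(i), $x\notin\mathcal L$.

Inside each cube, choose $x$ whose coordinates have distinct fractional parts and are at distance greater than $\theta$ from $P^{-1}\mathbb Z$. Each point $x_k-\lfloor x_k\rfloor$ is then at positive distance from all other intervals at $x$. If $y\preceq^u x$ and $y$ is close enough to $x$, Lemma 4.1(ii) forces $|y_k-x_k|\le\delta$ for every $k$. Thus $y=x$ by Lemma 4.1(iii), and $x\in\mathcal L$. Each cube therefore contains a component of $\mathcal L$. □

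**Theorem 4.3.** (Sharp orders). *Let $m\ge2$.*

(i) *The bounds (1.1) hold whenever $p\ge36n$.*

(ii) *For fixed $m$ and $p\to\infty$,*
$$\max_nN_{\mathcal W}(n,m,p)=2^{\Theta(p^2\log p)}\qquad\text{and}\qquad\max_nN_{\mathcal L}(n,m,p)=2^{\Theta(p\log p)}.$$

(iii) *In the setting of Theorem 3.2 with $d\ge2$, the largest values of $b_0(\mathcal W)$ and $b_0(\mathcal E)$ are $\Theta(p^{2n(n+1)})$.*

*Proof.* Parts (i) and (iii) combine Theorems 3.1, 3.2, 4.1 and 4.2. The lower bounds in (ii) follow by taking $n=\lfloor p/36\rfloor$.

For the upper bounds in (ii), let $\pi$ be the orthogonal projection onto the affine hull $A$ of the $mp$ centers. Then
$$f_l(x,\zeta_i)=f_l(\pi x,\zeta_i)+\tfrac12\|x-\pi x\|^2,$$
so $\mathcal L\subseteq A$. If $x\in A$ and $y\prec^u x$, then $\pi y\prec^u x$ and $\|\pi y-x\|\le\|y-x\|$. Restricting the problem to $A$ therefore changes neither $\mathcal W$ nor $\mathcal L$. Since $\dim A<mp$, Theorem 3.1 gives the bounds $(36mp^2)^{m^2p^2}$ and $(22mp^2)^{mp}$. The case $\dim A=0$ is trivial. □

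## 5. CONSEQUENCES AND ILLUSTRATION

In this section, $C=\mathbb R^m_+$. We first make precise the remark in [6] about the objective-wise counterpart. Call $\varphi:\mathbb R^n\to\mathbb R$ a *convex scalarization* if it is convex and $y\prec^u x$ implies $\varphi(y)<\varphi(x)$. For nonzero weights $\lambda\in\mathbb R^m_+$, examples are
$$\max_i\lambda^\top F(x,\zeta_i)\qquad\text{and}\qquad\sum_l\lambda_l\max_if_l(x,\zeta_i),$$
provided the objectives are convex. As $\lambda$ varies, the minimizers of the second function are exactly the weakly efficient points of the objective-wise counterpart.

**Proposition 5.1.** *If all $f_l(\cdot,\zeta_i)$ are strongly convex, then one component of $\mathcal W$ contains the minimizers of all convex scalarizations.*

*Proof.* Minimizers of convex scalarizations lie in $\mathcal W$. Put $\varphi_0=\max_if_1(\cdot,\zeta_i)$, and let $\varphi$ be a convex scalarization with a minimizer $x^*$. For $0<t\le1$, the function $(1-t)\varphi+t\varphi_0$ is a strongly convex scalarization. Its minimizers $x(t)$ form a continuous path in $\mathcal W$, and $x(1)$ does not depend on $\varphi$.

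Comparison with $x^*$ gives
$$0\le(1-t)\big(\varphi(x(t))-\varphi(x^*)\big)\le t\big(\varphi_0(x^*)-\varphi_0(x(t))\big).$$
Hence the path is bounded, and its cluster points as $t\downarrow0$ minimize $\varphi$. The convex set $\operatorname{argmin}\varphi$ thus lies in the component of $x(1)$. □

Next, we allow arbitrary reformulations by strongly convex problems. By a *strongly convex VOP* we mean the componentwise minimization of finitely many strongly convex functions $\mathbb R^{n+n'}\to\mathbb R$ over a nonempty closed convex set. Its *solution set* is the projection of its weakly efficient set to $\mathbb R^n$. The numbers of objectives and auxiliary variables are unrestricted.

**Corollary 5.1.** *For $m\ge2$ and $p\ge36n$, there is a problem in $\mathcal Q(n,m,p)$ for which $\mathcal W$ is not a union of fewer than $\big(p^2/(1000n)\big)^{n(n+1)}$ solution sets of strongly convex VOPs. For $n=\lfloor p/36\rfloor$, this number is $2^{\Omega(p^2\log p)}$.*

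*Proof.* The weakly efficient points of such a VOP are the minimizers of its weighted sums, with weights in the unit simplex. These minimizers are unique and depend continuously on the weights. Each solution set is therefore connected, and Theorem 4.1 applies. □

By comparison, a VOP arising from a partition set is determined by a nonempty subset of $[p]$, so there are fewer than $2^p$ of them. For large $p$, even one strongly convex VOP for each of the $p^p$ assignments cannot suffice.

The components also survive perturbation of the data.

**Proposition 5.2.** *Fix a problem as in Proposition 4.1. Every biobjective quadratic problem with sufficiently close coefficients also satisfies $X_0\cap\mathcal W=\emptyset$ and $X_1\subseteq\mathcal E$. In particular, it has $b_0(\mathcal W)\ge(q^2M)^n$.*

*Proof.* Each point of the compact set $X_0$ is strictly dominated by a point of the finite set $Y$. This persists under small perturbations.

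Suppose that $F^\nu\to F$ coefficientwise, $x^\nu\in X_1$, and $y^\nu\ne x^\nu$ satisfies $y^\nu\preceq^u x^\nu$ for $F^\nu$. The Hessians tend to the identity, so $(y^\nu)$ is bounded. Pass to a subsequence with a constant assignment on which $x^\nu\to x$, $y^\nu\to y$ and $(y^\nu-x^\nu)/\|y^\nu-x^\nu\|\to v$.

Then $y\preceq^u x$ for $F$, so $y=x$. The assignment must therefore send the moving point of each $S_k$ to itself. The gradient inequality for its two convex objectives gives, in the limit, $x^\top v\pm\mu^{-1}v_k\le0$ for all $k$. This contradicts (4.6). □

**Example 5.1.** Table 1 evaluates the exact counts of Construction 1 for $q=2$ and two objectives.

TABLE 1. Components guaranteed by Proposition 4.1

| Variables $n$ | Scenarios $p_0$ | Lower bound $(q^2M)^n$ on $b_0(\mathcal W)$ |
|---|---|---|
| 1 | 36 | $12$ |
| 2 | 59 | $1020^2>10^6$ |
| 3 | 82 | $147452^3>3\cdot10^{15}$ |

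In each case, the objective-wise counterpart reaches only one component of $\mathcal W$. The last entry already exceeds $98619^3$, which by Theorem 3.1 bounds $b_0(\mathcal L)$ throughout $\mathcal Q(3,2,82)$.

## 6. CONCLUSION

For quadratic UMOPs with identity Hessians, a fixed number $m\ge2$ of objectives and $p\ge36n$, we determined the largest numbers of components of the local and global weakly robust efficient sets, up to constant factors in the base. The base is $p^2/n$ in both cases, but the exponent rises from $n$ to $n(n+1)$. The global order is already attained within a region where the partition set is constant and every point is a regular stopping point of the Newton method of [6]. Thus, even when the Newton model is exact, that stopping test does not certify global weak robust efficiency.

The following questions are not settled here:

- What is the sharp dependence on $m$? Our lower bounds use only two objectives.
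- How many components are possible for pure decision uncertainty, $F(x,\zeta)=f(x-\zeta)$?
- What are the corresponding uniform bounds for the lower set order used in [7]?
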